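\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\tr{\mathop{\mathrm{tr}}}
\def\eps{\varepsilon}
\def\Nc{\mathcal{N}}
\def\Gc{\mathcal{G}}
\def\phat{\widehat{p}}
\def\rhat{\widehat{r}}
\def\shat{\widehat{s}}
\def\xhat{\widehat{x}}
\def\Phat{\widehat{P}}
\def\Rhat{\widehat{R}}
\def\Xhat{\widehat{X}}
\def\taubar{\overline{\tau}}
\def\gin{g_{\rm in}}
\def\gout{g_{\rm out}}
\def\Gin{G_{\rm in}}
\def\Gout{G_{\rm out}}
\def\Abf{\mathbf{A}}\def\Bbf{\mathbf{B}}\def\Dbf{\mathbf{D}}
\def\Fbf{\mathbf{F}}\def\Gbf{\mathbf{G}}\def\Kbf{\mathbf{K}}
\def\Mbf{\mathbf{M}}\def\Nbf{\mathbf{N}}\def\Pbf{\mathbf{P}}
\def\Sbf{\mathbf{S}}\def\Ubf{\mathbf{U}}\def\Vbf{\mathbf{V}}
\def\abf{\mathbf{a}}\def\bbf{\mathbf{b}}\def\dbf{\mathbf{d}}
\def\pbf{\mathbf{p}}\def\rbf{\mathbf{r}}\def\sbf{\mathbf{s}}
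\def\ubf{\mathbf{u}}\def\vbf{\mathbf{v}}\def\xbf{\mathbf{x}}
\def\zbf{\mathbf{z}}
\def\St{\widetilde{\mathbf{S}}}

\title{State Evolution for Generalized Approximate Message Passing
by a Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the generalized approximate message passing (GAMP) algorithm,
which estimates a vector from noisy, nonlinear observations of its image
under a matrix. Rangan claimed that, for a large Gaussian matrix, the
empirical distributions of the iterates follow a set of scalar state
evolution (SE) equations. The standard proofs of this claim condition the
matrix on the past of the algorithm, one iteration at a time.

We give a short proof without this conditioning. When a little noise is added
to the iterations, the density of the entire trajectory is given by one
Gaussian formula. At a typical sample of the SE model, this density is at
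least $e^{-o(n)}$ times the density of the model. The predicted behavior is
therefore not exponentially rare, and concentration of measure makes it almost
sure. The proof covers pseudo-Lipschitz test functions of every order
$k\geq2$ and allows singular SE covariances.
\end{abstract}

\section{Introduction}

Suppose that an unknown vector $\xbf\in\R^n$ is mixed by a known matrix
$\Abf\in\R^{m\times n}$ and that we observe
\begin{equation}\label{eq:model}
  y_i=h(z_i,w_i),\qquad \zbf=\Abf\xbf,
\end{equation}
where $w_i$ is noise, together with side information $q_j$ about each $x_j$.
Rangan's GAMP algorithm \cite{Rangan} estimates $\xbf$ by alternating
componentwise nonlinearities with multiplications by $\Abf$ and $\Abf^T$.
The main result of that work, \cite[Claim~1]{Rangan}, says that for i.i.d.\
Gaussian $\Abf$ the components of the iterates are distributed, in the limit,
according to a scalar Gaussian model. The obstacle to proving it is that
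$\Abf$ is repeatedly applied to vectors that depend on $\Abf$.

This paper avoids the obstacle by evaluating a density. When we ask how likely
the algorithm is to follow a \emph{given} trajectory, the vectors that
multiply $\Abf$ are fixed, and the average over $\Abf$ is an ordinary Gaussian
integral. We need its value only at trajectories drawn from the SE model,
whose components are independent by construction. The resulting proof has
three features:
\begin{itemize}
\item \emph{One calculation for all iterations:} The core of the proof,
Lemma~\ref{lem:like}, compares two Gaussian densities. It involves no
conditional law of the matrix, no orthogonalization of the iterates and no
probabilistic induction over time.
\item \emph{Textbook tools:} Beyond basic facts on weak convergence, we use
Stein's lemma, Fischer's determinant inequality, Gaussian concentration and
the bound on the norm of a Gaussian matrix. No result on message passing is
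assumed.
\item \emph{Full strength:} We obtain almost sure convergence of order $k$,
working directly with the rectangular matrix and without any non-degeneracy
condition.
\end{itemize}

\subsection{Prior Work}

Bayati and Montanari \cite{BM} proved SE for scalar approximate message
passing (AMP) using Bolthausen's conditioning technique \cite{Bolt}.
Rangan \cite{Rangan} reduced GAMP to a vector-valued version of their theorem,
whose proof he sketched. Javanmard and Montanari \cite{JM} supplied a complete
proof. The method was streamlined by Berthier, Montanari and Nguyen
\cite{BMN}, and Feng \emph{et al.} \cite{FVRS} lowered the moment assumption
from order $2k-2$ to order $k$. These proofs compute the law of each iterate
given the earlier ones and control the resulting projections by induction.

The simplest earlier proof that we know is the coupling of Reeves
\cite{Reeves}, given for symmetric matrices. It orthonormalizes the vectors
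that multiply the matrix as they appear, corrects their images with a second
random matrix, and shows that the corrected images are independent Gaussians.
These are recombined through the Cholesky factor of the SE covariance, which
is assumed nonsingular, and the error is bounded using Lipschitz stability and
concentration. We also use stability and concentration, but we replace the
construction of the coupling and its analysis by Lemma~\ref{lem:like}.
The coupling gives finite-sample bounds, which our argument does not.

Other approaches use diagram expansions \cite{BLM,JP}, leave-one-out and
cavity expansions \cite{BHX,DGPZ}, Stein's method \cite{GSS}, or Gaussian
comparison theorems for the whole trajectory \cite{Panahi,Frozen}.
In contrast with these, we never expand or differentiate the trajectory as a
function of the matrix.

The ingredients of our proof have their own history. Averaging the density of
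a noisy trajectory over Gaussian couplings is the first step of the generating
functional method of statistical physics \cite{DeDom}, which was applied to
compressed sensing in \cite{COWF}. Ben Arous and Guionnet \cite{BAG} used this
average rigorously for spin glass dynamics, as did Moynot and Samuelides
\cite{MS} for neural networks in discrete time. They prove a large deviation
principle and then study its rate function. We need only a one-sided bound at
the predicted limit, because concentration upgrades a probability of
$e^{-o(n)}$. That device goes back to the blowing-up lemma \cite{AGK}, and a
similar transfer from a planted model appears in \cite{ACO}. Vanishing
perturbations are used to remove degeneracy in \cite{JM,BMN}, and our moment
bound uses a crude form of the leave-one-out comparison of \cite{BHX}. The
change of variables in Appendix~\ref{sec:reduce} is Rangan's. To our
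knowledge, Lemma~\ref{lem:like} and its use to prove SE are new.

\subsection{Outline}

Section~\ref{sec:gamp} recalls the algorithm. Section~\ref{sec:asym} states
the assumptions and the theorem, and Section~\ref{sec:special} notes some
cases that it covers. Appendix~\ref{sec:vec} states a result for a general
recursion, Appendix~\ref{sec:reduce} deduces the theorem from it, and
Appendix~\ref{sec:proof} proves it. Appendix~\ref{sec:emp} treats a variant
with empirical coefficients.

\section{Generalized Approximate Message Passing}\label{sec:gamp}

Algorithm~\ref{algo:gamp} is the version of GAMP to which
\cite[Claim~1]{Rangan} refers. It has scalar variances, the updates use their
deterministic SE values $\taubar^p(t)$ and $\taubar^r(t)$, and $\|\Abf\|_F^2$
is replaced by $n$. For scalar estimation functions $\gin$ and $\gout$, we
abbreviate
\[
 \Gin(t,\rhat,q):=\gin(t,\rhat,q,\taubar^r(t)),\qquad
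 \Gout(t,z,\phat,w):=\gout(t,\phat,h(z,w),\taubar^p(t)).
\]
Note that $\Gout$ depends on $(z_i,w_i)$ only through the observation $y_i$.

\begin{algorithm}
\caption{GAMP with Deterministic Scalar Variances}\label{algo:gamp}
Start from $\widehat\xbf(0)$, $\tau^x(0)$ and $\widehat\sbf(-1)=0$.
For $t=0,1,\ldots$:
\begin{enumerate}
\item \emph{Output steps:}
\[
 \widehat\pbf(t)=\Abf\widehat\xbf(t)-\taubar^p(t)\widehat\sbf(t-1),\qquad
 \shat_i(t)=\Gout(t,z_i,\phat_i(t),w_i).
\]
\item \emph{Input steps:}
\[
 \widehat\rbf(t)=\widehat\xbf(t)+\taubar^r(t)\Abf^T\widehat\sbf(t),\qquad
 \xhat_j(t+1)=\Gin(t,\rhat_j(t),q_j).
\]
\item \emph{Variance estimates:} Set $\tau^p(t)=(n/m)\tau^x(t)$ and
\[
 \frac1{\tau^r(t)}=-\frac1m\sum_i\partial_{\phat}\Gout(t,z_i,\phat_i(t),w_i),
 \qquad
 \tau^x(t+1)=\frac{\taubar^r(t)}n\sum_j\partial_{\rhat}\Gin(t,\rhat_j(t),q_j).
\]
\end{enumerate}
\end{algorithm}

\section{Asymptotic Analysis}\label{sec:asym}

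\subsection{Empirical Convergence}\label{sec:conv}

A function $\phi$ is \emph{pseudo-Lipschitz of order $k$} if, for some $L$,
\[
 |\phi(v)-\phi(v')|\le L(1+\|v\|^{k-1}+\|v'\|^{k-1})\|v-v'\|.
\]
Vectors $v_1,\ldots,v_\ell$, depending on $n$, \emph{converge empirically with
order $k$} to a random vector $V$ if $\E\|V\|^k<\infty$ and
$\ell^{-1}\sum_i\phi(v_i)\to\E\phi(V)$ for all such $\phi$.

These test functions include $\|v\|^k$ and all bounded Lipschitz functions.
The definition is therefore equivalent to weak convergence of the empirical
laws together with uniform integrability of $\|v\|^k$ under them. It implies
convergence of the averages for every Borel $\phi$ that is continuous at
almost every value of $V$ and satisfies $|\phi(v)|\le C(1+\|v\|^k)$
\cite[Secs.~2--3]{Bill}.

\subsection{Assumptions}\label{sec:ass}

Fix $k\ge2$. The variables $q_j$, $w_i$ and $y_i$ take values in Euclidean
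spaces of fixed dimension.
\begin{itemize}
\item[A1.] The entries of $\Abf$ are i.i.d.\ $\Nc(0,1/m)$, and
$n/m\to\beta\in(0,\infty)$.
\item[A2.] The deterministic data $(x_j,q_j,\xhat_j(0))$ and $w_i$ converge
empirically with order $k$ to $(X,Q,\Xhat(0))$ and $W$, and
$\tau^x(0)\to\taubar^x(0)$.
\item[A3.] For each $t$, the functions $\Gin$ and $\Gout$ are continuous and
have at most linear growth. They are Lipschitz in $\rhat$ and in $(z,\phat)$
respectively, uniformly in $q$ and $w$.
\item[A4.] The derivatives $\partial_{\rhat}\Gin$, $\partial_{\phat}\Gout$ and
$\partial_z\Gout$, taken as bounded Borel functions, are continuous almost
everywhere under the laws in Algorithm~\ref{algo:se}. The SE equations are
well defined, that is, $\E\,\partial_{\phat}\Gout\ne0$.
\item[A5.] The function $h$ is continuous at almost every value of the pair
$(Z,W)$ in Algorithm~\ref{algo:se}, and
$\|h(z,w)\|\le C(1+|z|^c+\|w\|)$ for some constants $C,c>0$.
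\end{itemize}
Random data that are independent of $\Abf$ and satisfy A2 almost surely are
covered by fixing their values. Assumption A5 is used only to include $y_i$ in
the conclusion.

Assumptions A2 and A4 ask less than \cite{Rangan}, which requires order $2k-2$
and pseudo-Lipschitz derivatives. Assumptions A3 and A5 make explicit the
regularity on which that paper relies. The Lipschitz condition is assumed in
its Appendix~A, and the claim fails without it. For example, take
$h(z,w)=\mathrm{sign}(z)$, $\gout=y-\phat$, $\widehat\xbf(0)=0$ and $\E X^2>0$.
The derivatives are constant almost everywhere and the SE equations give
$\alpha^r(0)=0$, but $\xbf^T\widehat\rbf(0)/m=\sum_i|z_i|/m$ does not tend to
zero. Likewise, some continuity and growth conditions in $q$ and $w$ are
needed before A2 says anything about functions of these variables.

\subsection{State Evolution Equations}

The SE equations are listed in Algorithm~\ref{algo:se}. The matrix
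$\Kbf^x(t)$ is called a covariance in \cite{Rangan}. As in the appendices of
that paper, it is the matrix of uncentered second moments.

\begin{algorithm}
\caption{State Evolution}\label{algo:se}
Start from $(X,Q,\Xhat(0))$ and $\taubar^x(0)$. For $t=0,1,\ldots$, let
$\Kbf^x(t)$ be the second moment matrix of $(X,\Xhat(t))$ and perform two
updates.
\begin{enumerate}
\item \emph{Output update:} Set $\taubar^p(t)=\beta\taubar^x(t)$ and
$\Kbf^p(t)=\beta\Kbf^x(t)$. Let $(Z,\Phat(t))\sim\Nc(0,\Kbf^p(t))$ be
independent of $W$. With all functions evaluated at $(t,Z,\Phat(t),W)$, set
\[
 \taubar^r(t)=-\frac1{\E\,\partial_{\phat}\Gout},\qquad
 \xi^r(t)=\taubar^r(t)^2\,\E\,\Gout^2,\qquad
 \alpha^r(t)=\taubar^r(t)\,\E\,\partial_z\Gout.
\]
\item \emph{Input update:} Let $\Rhat(t)=\alpha^r(t)X+V$, where
$V\sim\Nc(0,\xi^r(t))$ is independent of $(X,Q)$. Set
\[
 \Xhat(t+1)=\Gin(t,\Rhat(t),Q),\qquad
 \taubar^x(t+1)=\taubar^r(t)\,\E\,\partial_{\rhat}\Gin(t,\Rhat(t),Q).
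\]
\end{enumerate}
\end{algorithm}

\subsection{Main Result}

\begin{theorem}[Claim 1 of \cite{Rangan}]\label{thm:main}
Assume A1--A5 and fix $t\ge0$. Almost surely, as $n\to\infty$, the iterates of
Algorithm~\ref{algo:gamp} satisfy the following.
\begin{itemize}
\item[(a)] $\tau^r(t)\to\taubar^r(t)$ and $\tau^p(t)\to\taubar^p(t)$.
\item[(b)] $(x_j,q_j,\rhat_j(t),\xhat_j(t+1))$ converges empirically with
order $k$ to $(X,Q,\Rhat(t),\Xhat(t+1))$.
\item[(c)] $(z_i,\phat_i(t),w_i,y_i)$ converges empirically with order $k$ to
$(Z,\Phat(t),W,h(Z,W))$.
\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{sec:vec}--\ref{sec:proof}. It gives a direct
interpretation of the memory, or Onsager, terms of the algorithm. For fixed
matrices $\Ubf$ and $\Vbf$, each of the Gaussian matrices $\Abf\Ubf$ and
$\Abf^T\Vbf$ has independent rows, as in the SE model, but the two are
correlated with each other. At a typical sample of the model, this correlation
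acts on the density as a shift of its argument. By Stein's lemma, the shift is
the Onsager term; see \eqref{eq:key}.

\section{Special Cases}\label{sec:special}

\paragraph{Singular covariances}
The usual initialization $\widehat\xbf(0)=0$ makes $\Kbf^p(0)$ singular, and
later iterates may be linearly dependent. Neither case needs separate
treatment.

\paragraph{Thresholding}
The derivative of a soft threshold has two jumps and is not pseudo-Lipschitz.
It satisfies A4 whenever $\xi^r(t)>0$.

\paragraph{Empirical Onsager coefficient}
Appendix~B of \cite{Rangan} also describes the coefficient of
$\widehat\sbf(t-1)$ as the empirical quantity $\tau^p(t)$.
Theorem~\ref{thm:main} holds for this variant as well, by
Appendix~\ref{sec:emp}.

\section*{Conclusions and Future Work}

We have derived the SE equations of GAMP from a comparison of two Gaussian
densities and concentration of measure. The added noise is removed only after
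$n\to\infty$, so the argument as written gives no rate of convergence. It
would be interesting to know what rate results from letting the noise decrease
with $n$, and whether a similar likelihood bound holds for rotationally
invariant matrices.

\appendices

\section{Vector-Valued AMP}\label{sec:vec}

It is convenient to treat all the iterations as one object. Fix $\ell$. A
\emph{trajectory} is a pair
$\Sbf=(\Bbf,\Dbf)\in\R^{m\times\ell}\times\R^{n\times\ell}$. We write $\bbf_i$
for the rows of $\Bbf$ and $\bbf(t)$ for its columns, and similarly for other
matrices.

Let deterministic parameters $\theta^u_j$ and $\theta^v_i$ converge
empirically with order $k\geq2$ to $\theta^u$ and $\theta^v$. Let
$f(d,\theta)$ and $g(b,\theta)$ be continuous $\R^\ell$-valued functions of at
most linear growth that are Lipschitz in $d,b\in\R^\ell$, uniformly in
$\theta$. We assume that they are \emph{causal}: apart from $\theta$, the
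component $f_t$ depends only on $d(s)$ for $s<t$, and $g_t$ depends only on
$b(s)$ for $s\le t$. To any trajectory we attach the matrices
$\Ubf\in\R^{n\times\ell}$ and $\Vbf\in\R^{m\times\ell}$ with rows
\[
 \ubf_j=f(\dbf_j,\theta^u_j),\qquad \vbf_i=g(\bbf_i,\theta^v_i).
\]
The recursion is
\begin{equation}\label{eq:rec}
 \Bbf=\Abf\Ubf-\Vbf\Lambda,\qquad \Dbf=\Abf^T\Vbf-\Ubf\Xi,
\end{equation}
where $\Lambda$ is strictly upper triangular and $\Xi$ is upper triangular. It
determines the columns in the order
\begin{equation}\label{eq:order}
 \bbf(1),\ \dbf(1),\ \bbf(2),\ \dbf(2),\ \ldots,\ \bbf(\ell),\ \dbf(\ell).
\end{equation}

Let $\nabla f$ be a bounded Borel version of the matrix with $(s,t)$ entry
$\partial f_t/\partial d(s)$. We take this entry to depend only on the
arguments of $f_t$, and to be zero if $d(s)$ is not among them. Define
$\nabla g$ in the same way. For a noise level $\eps\in[0,1]$, the SE equations
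are
\begin{equation}\label{eq:se}
\begin{aligned}
 \Kbf_b^\eps&=\beta\,\E[ff^T]+\eps^2I,&\qquad \Lambda^\eps&=\beta\,\E\nabla f,\\
 \Kbf_d^\eps&=\E[gg^T]+\eps^2I,& \Xi^\eps&=\E\nabla g.
\end{aligned}
\end{equation}
Here $f$ is evaluated at $(D^\eps,\theta^u)$ and $g$ at $(B^\eps,\theta^v)$,
where $B^\eps\sim\Nc(0,\Kbf_b^\eps)$ and $D^\eps\sim\Nc(0,\Kbf_d^\eps)$ are
independent of the parameters. By causality, \eqref{eq:se} defines the leading
blocks of the two covariances one after another, in the order
\eqref{eq:order}.

\begin{theorem}\label{thm:vec}
Assume A1 and the conditions above. Suppose that $\nabla f$ and $\nabla g$ are
continuous at almost every value of $(D^0,\theta^u)$ and $(B^0,\theta^v)$,
respectively. Let $\Sbf$ solve \eqref{eq:rec} with
$(\Lambda,\Xi)=(\Lambda^0,\Xi^0)$. Then, almost surely, $(\bbf_i,\theta^v_i)$
and $(\dbf_j,\theta^u_j)$ converge empirically with order $k$ to
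$(B^0,\theta^v)$ and $(D^0,\theta^u)$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:reduce}

Label the columns $-1,0,1,\ldots$, up to the last iteration of interest. Take
$\theta^u_j=(x_j,q_j,\xhat_j(0))$ and $\theta^v_i=w_i$. Set $f_{-1}=x$,
$f_0=\xhat(0)$, $g_{-1}=0$ and, for $t\ge0$,
\[
 g_t=\Gout(t,b(-1),b(t),w),\qquad
 f_{t+1}=\Gin\bigl(t,\alpha^r(t)x+\taubar^r(t)d(t),q\bigr).
\]
These functions are causal and have the required regularity by A3.

We first evaluate \eqref{eq:se} at $\eps=0$. Suppose that $(f_{-1},f_t)$ has
second moment matrix $\Kbf^x(t)$, as it does for $t=0$. Then
$(B^0(-1),B^0(t))$ has the law of $(Z,\Phat(t))$, so $D^0(t)$ has variance
$\xi^r(t)/\taubar^r(t)^2$. Hence $\alpha^r(t)X+\taubar^r(t)D^0(t)$ has the law
of $\Rhat(t)$, jointly with $(X,Q)$, and the supposition holds for $t+1$.
These identities in law thus hold for all $t$, and A4 gives the continuity
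hypothesis of Theorem~\ref{thm:vec}. The only coefficients that can be nonzero
are, for $t\ge0$,
\[
 \Lambda^0_{t,t+1}=\taubar^p(t+1),\qquad
 \Xi^0_{-1,t}=\frac{\alpha^r(t)}{\taubar^r(t)},\qquad
 \Xi^0_{t,t}=-\frac1{\taubar^r(t)}.
\]
So \eqref{eq:rec} reads $\bbf(-1)=\zbf$, $\dbf(-1)=0$ and
\[
 \bbf(t)=\Abf\ubf(t)-\taubar^p(t)\vbf(t-1),\qquad
 \alpha^r(t)\xbf+\taubar^r(t)\dbf(t)=\ubf(t)+\taubar^r(t)\Abf^T\vbf(t).
\]
This is Algorithm~\ref{algo:gamp}, with $\widehat\xbf(t)=\ubf(t)$,
$\widehat\pbf(t)=\bbf(t)$, $\widehat\sbf(t)=\vbf(t)$ and
$\widehat\rbf(t)=\alpha^r(t)\xbf+\taubar^r(t)\dbf(t)$.

Continuous maps of linear growth preserve empirical convergence with order
$k$. Theorem~\ref{thm:vec} therefore gives part (b), and part (c) apart from
the coordinate $y_i$. By A5, appending $y_i$ preserves weak convergence. It
also preserves uniform integrability: the $z_i$ are i.i.d.\ Gaussians of
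bounded variance, so each of their empirical moments is almost surely bounded.
Finally, $1/\tau^r(t)$ and $\tau^x(t+1)$ are empirical averages of bounded,
almost everywhere continuous functions. They converge to $1/\taubar^r(t)$ and
$\taubar^x(t+1)$, which together with $\tau^x(0)\to\taubar^x(0)$ gives part
(a). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:vec}}\label{sec:proof}

\subsection{Standard Results}

We use four facts.
\begin{itemize}
\item \emph{Gaussian concentration} \cite[Thm.~5.6]{BLMbook}: An $L$-Lipschitz
function of a standard Gaussian vector differs from its mean by more than $r$
with probability at most $2e^{-r^2/(2L^2)}$.
\item \emph{Operator norm} \cite{DS}: Under A1,
$\E\|\Abf\|_{\rm op}\le1+\sqrt{n/m}$.
\item \emph{Stein's lemma} \cite{Stein}: If $G\sim\Nc(0,\Kbf)$ with $\Kbf$
nonsingular and $\varphi$ is Lipschitz, then
$\E[G\varphi(G)^T]=\Kbf\,\E\nabla\varphi(G)$.
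\item \emph{Fischer's inequality} \cite[Sec.~7.8]{HJ}: The determinant of a
positive definite block matrix is at most the product of the determinants of
its diagonal blocks.
\end{itemize}
By the first two, the closed convex set
$\Gc:=\{\Abf:\|\Abf\|_{\rm op}\le2+\sqrt\beta\}$ satisfies
\begin{equation}\label{eq:good}
 \Prob(\Abf\notin\Gc)\le2e^{-n/C}.
\end{equation}

Here and below $n$ is large. Norms and inner products of matrices and
trajectories are Euclidean unless marked otherwise. We call $(\Lambda,\Xi)$
\emph{admissible} if the two matrices are triangular as in \eqref{eq:rec} and
their entries are at most $(1+\beta)\sup\|\nabla f\|+\sup\|\nabla g\|$ in
absolute value. This includes every $(\Lambda^\eps,\Xi^\eps)$. Constants $C$
do not depend on $n$, on $\eps$, on row indices or on the choice of admissible
coefficients.

\subsection{Stability and Concentration}

For admissible coefficients, define the \emph{residual} of a trajectory by
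\[
 R_\Abf(\Sbf):=(\Bbf+\Vbf\Lambda-\Abf\Ubf,\ \ \Dbf+\Ubf\Xi-\Abf^T\Vbf).
\]

\begin{lemma}\label{lem:stab}
The map $R_\Abf$ is a bijection that preserves Lebesgue measure. If
$\Abf\in\Gc$, then for all trajectories $\Sbf$ and $\Sbf'$,
\[
 \|\Sbf-\Sbf'\|\le C\|R_\Abf(\Sbf)-R_\Abf(\Sbf')\|.
\]
\end{lemma}
\begin{IEEEproof}
In the order \eqref{eq:order}, $R_\Abf$ translates each column by a function
of the earlier columns. It is thus a bijection, and it preserves measure by
Fubini's theorem. For $\Abf\in\Gc$ these functions are $C$-Lipschitz. The norms
$e_1,\ldots,e_{2\ell}$ of the columns of $\Sbf-\Sbf'$ then satisfy
$e_t\le\|R_\Abf(\Sbf)-R_\Abf(\Sbf')\|+C\sum_{s<t}e_s$, and iterating gives the
bound.
\end{IEEEproof}

The solution of \eqref{eq:rec} is $\Sbf(\Abf):=R_\Abf^{-1}(0)$. Comparing it
with the zero trajectory shows that, for $\Abf\in\Gc$,
\begin{equation}\label{eq:size}
 \|\Sbf(\Abf)\|+\|\Ubf\|+\|\Vbf\|\le C\sqrt n.
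\end{equation}
If also $\Abf'\in\Gc$, and $\Ubf',\Vbf'$ are attached to $\Sbf(\Abf')$, the
lemma gives
\begin{equation}\label{eq:lip}
 \|\Sbf(\Abf)-\Sbf(\Abf')\|
 \le C\bigl(\|(\Abf-\Abf')\Ubf'\|+\|(\Abf-\Abf')^T\Vbf'\|\bigr)
 \le C\sqrt n\,\|\Abf-\Abf'\|.
\end{equation}
Let $\Pi$ be the Euclidean projection onto $\Gc$, which is $1$-Lipschitz, and
put $\St:=\Sbf(\Pi\Abf)$. Then $\St=\Sbf(\Abf)$ when $\Abf\in\Gc$. By
\eqref{eq:lip}, $\St$ is a $C$-Lipschitz function of the standard Gaussian
matrix $\sqrt m\,\Abf$. So for every $1$-Lipschitz function $\Psi$,
\begin{equation}\label{eq:conc}
 \Prob\bigl(|\Psi(\St)-\E\Psi(\St)|>r\bigr)\le2e^{-r^2/C}.
\end{equation}

\subsection{The Likelihood Bound}

Fix $\eps\in(0,1]$, and let $R^\eps_\Abf$ be the residual with coefficients
$(\Lambda^\eps,\Xi^\eps)$. Define the \emph{noisy trajectory} $\Sbf^\eps$ by
\[
 R^\eps_\Abf(\Sbf^\eps)=\eps\Nbf,
\]
where $\Nbf$ has i.i.d.\ $\Nc(0,1)$ entries and is independent of $\Abf$. Let
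$\rho$ be the density of $\Sbf^\eps$. Let $\gamma$ be the density of the
\emph{SE model}, in which all rows are independent, with
$\bbf_i\sim\Nc(0,\Kbf_b^\eps)$ and $\dbf_j\sim\Nc(0,\Kbf_d^\eps)$.

The SE model obeys the weak law of large numbers: for continuous $\psi$ of at
most quadratic growth,
\begin{equation}\label{eq:lln}
 \frac1m\sum_i\psi(\bbf_i,\theta^v_i)\to\E\psi(B^\eps,\theta^v)
 \quad\text{in probability under }\gamma,
\end{equation}
and likewise for the rows of $\Dbf$. Indeed, for bounded $\psi$ the variance
is $O(1/n)$, and the mean converges because it is the empirical average of the
continuous function $\theta\mapsto\E\psi(B^\eps,\theta)$. In general, truncate
$\psi$ at $\pm M$. The mean absolute error is at most the empirical average of
$\theta\mapsto\E(|\psi(B^\eps,\theta)|-M)_+$. Since $k\ge2$, this tends to
$\E(|\psi(B^\eps,\theta^v)|-M)_+$, which is small for large $M$.

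\begin{lemma}\label{lem:like}
Let $\Sbf$ be drawn from $\gamma$. For every $c>0$, the probability that
$\rho(\Sbf)\ge e^{-cn}\gamma(\Sbf)$ tends to one.
\end{lemma}
\begin{IEEEproof}
In this proof we omit the superscript $\eps$ from the matrices in
\eqref{eq:se}.

First let $\Sbf$ be any fixed trajectory, so that $\Ubf$ and $\Vbf$ are fixed
too. Put
\[
 \Fbf:=(\Bbf+\Vbf\Lambda,\ \Dbf+\Ubf\Xi),\qquad
 \Gbf:=(\Abf\Ubf,\ \Abf^T\Vbf)+\eps\Nbf.
\]
Since $R^\eps_\Abf$ preserves measure, the density of $\Sbf^\eps$ at $\Sbf$
for a given $\Abf$ equals the density of $\eps\Nbf$ at
$R^\eps_\Abf(\Sbf)=\Fbf-(\Abf\Ubf,\Abf^T\Vbf)$. Averaging over $\Abf$, we see
that $\rho(\Sbf)$ is the density of the centered Gaussian vector $\Gbf$ at the
point $\Fbf$. Let $\Sigma\succeq\eps^2I$ be the covariance operator of $\Gbf$,
and let
\[
 \Pbf=(\Pbf_b,\Pbf_d):=(\Bbf\Kbf_b^{-1},\ \Dbf\Kbf_d^{-1}).
\]
The formula for a Gaussian density gives
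\begin{equation}\label{eq:ratio}
 2\log\frac{\gamma(\Sbf)}{\rho(\Sbf)}
 =\log\frac{\det\Sigma}{(\det\Kbf_b)^m(\det\Kbf_d)^n}
 +\langle\Fbf,\Sigma^{-1}\Fbf\rangle-\langle\Sbf,\Pbf\rangle.
\end{equation}
To find $\Sigma$, note that
$\langle\Pbf,\Gbf\rangle=\langle\Abf,\Pbf_b\Ubf^T+\Vbf\Pbf_d^T\rangle
+\eps\langle\Pbf,\Nbf\rangle$ and that
$\E[\langle\Abf,\Mbf\rangle\Abf]=\Mbf/m$ for any fixed $\Mbf$. Therefore
\begin{equation}\label{eq:cov}
 \Sigma\Pbf=\E[\langle\Pbf,\Gbf\rangle\Gbf]
 =\Bigl(\Pbf_b\widehat\Kbf_b+\Vbf\,\frac{\Pbf_d^T\Ubf}m,\ \
        \Pbf_d\widehat\Kbf_d+\Ubf\,\frac{\Pbf_b^T\Vbf}m\Bigr),
\end{equation}
where $\widehat\Kbf_b:=\Ubf^T\Ubf/m+\eps^2I$ and
$\widehat\Kbf_d:=\Vbf^T\Vbf/m+\eps^2I$. This formula holds with any pair of
matrices in place of $\Pbf$. So the two diagonal blocks of $\Sigma$ are right
multiplication by $\widehat\Kbf_b$ and by $\widehat\Kbf_d$, and Fischer's
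inequality gives
\begin{equation}\label{eq:det}
 \det\Sigma\le(\det\widehat\Kbf_b)^m(\det\widehat\Kbf_d)^n.
\end{equation}

Now draw $\Sbf$ from $\gamma$, and understand all limits and order symbols in
probability. By \eqref{eq:lln}, Stein's lemma and \eqref{eq:se},
\begin{equation}\label{eq:four}
\begin{aligned}
 \widehat\Kbf_b&\to\Kbf_b,&\qquad
 \Pbf_d^T\Ubf/m&\to\beta\,\Kbf_d^{-1}\E[D^\eps f^T]=\Lambda,\\
 \widehat\Kbf_d&\to\Kbf_d,&
 \Pbf_b^T\Vbf/m&\to\Kbf_b^{-1}\E[B^\eps g^T]=\Xi.
\end{aligned}
\end{equation}
By \eqref{eq:det} and \eqref{eq:four}, the first term on the right of
\eqref{eq:ratio} is at most $o(n)$. The norms of $\Pbf$, $\Ubf$, $\Vbf$ and
$\Fbf$ are $O(\sqrt n)$, so substituting \eqref{eq:four} into \eqref{eq:cov}
yields
\begin{equation}\label{eq:key}
 \|\Sigma\Pbf-\Fbf\|=o(\sqrt n).
\end{equation}
Hence
\begin{align*}
 \langle\Fbf,\Sigma^{-1}\Fbf\rangle-\langle\Sbf,\Pbf\rangle
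 &\stackrel{(a)}{=}\langle\Fbf-\Sbf,\Pbf\rangle+o(n)\\
 &\stackrel{(b)}{=}\tr(\Pbf_b^T\Vbf\Lambda)+\tr(\Pbf_d^T\Ubf\Xi)+o(n)\\
 &\stackrel{(c)}{=}2m\tr(\Xi\Lambda)+o(n)\ \stackrel{(d)}{=}\ o(n),
\end{align*}
where (a) uses \eqref{eq:key} and $\|\Sigma^{-1}\|_{\rm op}\le\eps^{-2}$;
(b) is the definition of $\Fbf$; (c) uses \eqref{eq:four}; and (d) holds
because $\Xi\Lambda$ is strictly upper triangular. Thus \eqref{eq:ratio} is at
most $o(n)$.
\end{IEEEproof}

\subsection{Weak Convergence}

The solution of \eqref{eq:se} is continuous at $\eps=0$. To see this, write
each Gaussian vector as the square root of its covariance times a fixed
standard Gaussian vector. Dominated convergence, applied to the leading blocks
in turn, gives $\Kbf_b^\eps\to\Kbf_b^0$ and $\Kbf_d^\eps\to\Kbf_d^0$. Then
$B^\eps\to B^0$ and $D^\eps\to D^0$. Since $\nabla f$ and $\nabla g$ are
bounded and almost surely continuous at the limits,
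\[
 \eta(\eps):=\eps+\|\Lambda^\eps-\Lambda^0\|+\|\Xi^\eps-\Xi^0\|\to0.
\]

Let $\Sbf(\Abf)$ and $\St$ use the coefficients $(\Lambda^0,\Xi^0)$. Fix a
bounded $1$-Lipschitz function $\phi$ and set
\[
 \Phi(\Sbf):=\frac1m\sum_i\phi(\bbf_i,\theta^v_i),\qquad
 \mu(\eps):=\E\phi(B^\eps,\theta^v).
\]
The function $\Phi$ is $m^{-1/2}$-Lipschitz, and $\mu(\eps)\to\mu(0)$ as
$\eps\to0$.

Fix $\eps\in(0,1]$ and $c>0$. By \eqref{eq:lln} and Lemma~\ref{lem:like}, the
set where both $|\Phi-\mu(\eps)|\le\eps$ and $\rho\ge e^{-cn}\gamma$ has
$\gamma$-probability at least $1/2$ for large $n$. Integrating $\rho$ over
this set gives
\begin{equation}\label{eq:lower}
 \Prob\bigl(|\Phi(\Sbf^\eps)-\mu(\eps)|\le\eps\bigr)\ge\tfrac12e^{-cn}.
\end{equation}
On the other hand, by \eqref{eq:good}, Gaussian concentration and
\eqref{eq:conc}, each of the conditions
\begin{equation}\label{eq:three}
 \Abf\in\Gc,\qquad \|\Nbf\|\le C\sqrt n,\qquad
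 |\Phi(\St)-\E\Phi(\St)|\le\eps
\end{equation}
fails with probability at most $2e^{-\eps^2n/C}$. Choose $c<\eps^2/C$. For
large $n$ there is then an outcome $(\Abf,\Nbf)$ that satisfies
\eqref{eq:three} and lies in the event in \eqref{eq:lower}. At this outcome
$\St=\Sbf(\Abf)$. With $\Ubf,\Vbf$ attached to $\St$, Lemma~\ref{lem:stab}
for $R^\eps_\Abf$ and \eqref{eq:size} give
\[
 \|\Sbf^\eps-\St\|
 \le C\bigl\|\eps\Nbf-\bigl(\Vbf(\Lambda^\eps-\Lambda^0),\
 \Ubf(\Xi^\eps-\Xi^0)\bigr)\bigr\|\le C\eta(\eps)\sqrt n.
\]
The triangle inequality now yields, for all large $n$, the deterministic bound
\[
 |\E\Phi(\St)-\mu(\eps)|\le2\eps+C\eta(\eps).
\]
Letting $n\to\infty$ and then $\eps\to0$ shows that $\E\Phi(\St)\to\mu(0)$. By
\eqref{eq:good}, \eqref{eq:conc} and the Borel--Cantelli lemma,
$\Phi(\Sbf(\Abf))\to\mu(0)$ almost surely.

Countably many functions $\phi$ determine weak convergence. So, almost surely,
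the empirical law of $(\bbf_i,\theta^v_i)$ converges weakly to the law of
$(B^0,\theta^v)$. The same argument applies to $(\dbf_j,\theta^u_j)$.

\subsection{Moments}

It remains to prove uniform integrability.

\begin{lemma}\label{lem:mom}
For any fixed admissible coefficients, with probability at least
$1-4\exp(-n^{1/k}/C)$ the solution of \eqref{eq:rec} satisfies
\begin{equation}\label{eq:mom}
 \sum_i\bigl(\|\bbf_i\|-C\|\theta^v_i\|\bigr)_+^{2k}
 +\sum_j\bigl(\|\dbf_j\|-C\|\theta^u_j\|\bigr)_+^{2k}\le Cn.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We bound the mean of $\St$ and its fluctuation separately.

Let $\Abf'$ be $\Abf$ with its $i$th row $\abf_i^T$ set to zero. The solution
for $\Abf'$ satisfies $\bbf_i'=-\Lambda^Tg(\bbf_i',\theta^v_i)$. This system
is triangular, so linear growth gives
$\|\bbf_i'\|+\|\vbf_i'\|\le C(1+\|\theta^v_i\|)$. If $\Abf\in\Gc$, then
$\Abf'\in\Gc$ and $\|\abf_i\|\le C$, and the first inequality in
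\eqref{eq:lip} gives
\[
 \|\bbf_i\|\le C\bigl(1+\|\theta^v_i\|+\|\abf_i^T\Ubf'\|\bigr).
\]
The row $\abf_i$ is independent of $\Abf'$, so by \eqref{eq:size},
\[
 \E\bigl[\|\abf_i^T\Ubf'\|^2;\ \Abf'\in\Gc\bigr]
 =\tfrac1m\E\bigl[\|\Ubf'\|^2;\ \Abf'\in\Gc\bigr]\le C.
\]
The event $\Abf\notin\Gc$ contributes at most $C\sqrt n\,e^{-n/C}$ to the mean
of any row of $\St$. Hence
$\|\E\widetilde\bbf_i\|\le C(1+\|\theta^v_i\|)$. Setting a column of $\Abf$ to
zero gives $\|\E\widetilde\dbf_j\|\le C(1+\|\theta^u_j\|)$ in the same way.

By \eqref{eq:conc}, each entry of $\St-\E\St$ has $2k$th absolute moment at
most $C$. The entrywise norm $\|\St-\E\St\|_{2k}$ therefore has mean at most
$Cn^{1/(2k)}$, and it is a $1$-Lipschitz function of $\St$. Applying
\eqref{eq:conc} with $r=n^{1/(2k)}$ shows that
$\|\St-\E\St\|_{2k}^{2k}\le Cn$, except with probability $2\exp(-n^{1/k}/C)$.
Together with the bounds on the means and \eqref{eq:good}, this proves the
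lemma.
\end{IEEEproof}

By the Borel--Cantelli lemma, \eqref{eq:mom} holds almost surely for all large
$n$. So $\|\bbf_i\|$ is at most $C\|\theta^v_i\|$, whose $k$th power is
uniformly integrable by assumption, plus a term with bounded empirical moment
of order $2k$. The same holds for $\|\dbf_j\|$. By Section~\ref{sec:conv},
the weak convergence is thus convergence with order $k$, and
Theorem~\ref{thm:vec} is proved. \hfill$\blacksquare$

\section{Empirical Coefficients}\label{sec:emp}

This appendix is not needed for Theorem~\ref{thm:main}. We show that
Theorem~\ref{thm:vec} remains true if $\Lambda^0$, $\Xi^0$ or both are
replaced by
\[
 \frac1m\sum_j\nabla f(\dbf_j,\theta^u_j),\qquad
 \frac1m\sum_i\nabla g(\bbf_i,\theta^v_i),
\]
computed along the modified trajectory. These coefficients are admissible, and
by causality each entry is available when it is needed. In
Appendix~\ref{sec:reduce}, the first replacement changes the coefficient of
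$\widehat\sbf(t-1)$ to $\tau^p(t)$.

For weak convergence, compare the modified and original trajectories in the
order \eqref{eq:order}. Suppose that the columns computed so far differ by
$o(\sqrt n)$ almost surely. Then their empirical laws, jointly with the
parameters, have the same weak limit. The empirical coefficients used for the
next column thus converge to their SE values. By \eqref{eq:rec},
\eqref{eq:good} and \eqref{eq:size}, the next columns also differ by
$o(\sqrt n)$.

For the moments, round the entries of admissible coefficients toward zero to
multiples of $n^{-1/2}$. For $\Abf\in\Gc$, Lemma~\ref{lem:stab} and
\eqref{eq:size} show that this moves the solution by at most $C$. The number
of rounded values is polynomial in $n$. A union bound in Lemma~\ref{lem:mom}
therefore shows that, almost surely for large $n$, \eqref{eq:mom} holds for
all admissible coefficients at once, including the empirical ones.
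\hfill$\blacksquare$

\end{document}
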